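\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\xt}{\tilde{\mathbf{x}}}
\newcommand{\xs}{\mathbf{x}^{\star}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Var}{Var}

\title{A Direct Convergence Proof for SVRG with Integrable Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

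\begin{document}
\maketitle

\begin{abstract}
Stochastic variance reduced gradient (SVRG) is a standard method for
minimizing an average of smooth convex functions. Fink Shustin and Avron
extended it from finite sums to integrals in order to solve semi-infinite
linear regression problems, and their main theorem states that it converges
geometrically in expectation. In this paper, we prove that theorem without
bounding the variance or the second moment of the stochastic gradient. We
measure distances from a point displaced from the minimizer, and the proof
reduces to a chain of three elementary inequalities and a telescoping sum.
The same proof gives a smaller contraction factor, doubles the range of step
sizes, and shows convergence for every length of the inner loop.
\end{abstract}

\section{Introduction}

Consider the problem of minimizing a $\gamma$-strongly convex function of the
form
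\begin{equation}
f(\x)=\int_{\Omega}f_{\eta}(\x)\,d\mu(\eta),\label{eq:objective}
\end{equation}
where $\mu$ is a probability measure and each $f_{\eta}$ is convex with an
$L$-Lipschitz gradient. For finite $\Omega$, this is the problem for which
Johnson and Zhang designed SVRG~\cite{JZ13}. General $\Omega$ arises in the
work of Fink Shustin and Avron on least squares with
quasimatrices~\cite{FSA21}. The result that they call their main theorem
\cite[Appendix A]{FSA21} concerns SVRG with step size $\alpha<1/(2L)$, where
each outer iteration returns the mean of its inner iterates
$\x_{1},\dots,\x_{m}$. It states that the outer iterates satisfy
\begin{equation}
\E[f(\xt_{s})]-f(\xs)\leq\rho^{s}\bigl(f(\xt_{0})-f(\xs)\bigr),\qquad
\rho=\frac{1}{\gamma\alpha(1-2L\alpha)m}+\frac{2L\alpha}{1-2L\alpha},
\label{eq:original}
\end{equation}
whenever $\rho<1$.

Bounds of this kind have been proved many times. There are proofs that treat
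the iterates $\x_{0},\dots,\x_{m-1}$ \cite{JZ13,Lodhi26}, treat
$\x_{1},\dots,\x_{m}$ with a proximal term and larger constants
\cite{XZ14,FL26}, are phrased as semidefinite programs \cite{HWL18}, or extend
to other control variates \cite{GLB17}. The simplest that we know is still
the argument of Johnson and Zhang; see \cite{Lodhi26} for a recent concise
account. It telescopes $\norm{\x_{k}-\xs}^{2}$, and must therefore control the
second moment of the stochastic gradient. This takes four steps:
\begin{enumerate}
\item[(i)] bound $\E\norm{\nabla f_{\eta}(\x)-\nabla f_{\eta}(\xs)}^{2}$ by the
objective gap, using an auxiliary function;
\item[(ii)] split the stochastic gradient at $\xs$, and separate the two parts
by Young's inequality;
\item[(iii)] recognize one part as a centered variable and remove the
centering, so that (i) applies to both parts;
\item[(iv)] absorb the resulting gap at the current iterate into the descent
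term.
\end{enumerate}
To reach Eq.~(\ref{eq:original}), one must also (v) pass from
$\x_{0},\dots,\x_{m-1}$ to $\x_{1},\dots,\x_{m}$ without changing
$\rho$.\footnote{In \cite{FSA21}, step (v) involves subtracting two
inequalities that have the same direction. The resulting inequality fails when
$\x_{k-1}=\xs\neq\x_{k}$. Our proof does not need it.}

In this paper, we replace (i) by a three-line lemma and dispense with
(ii)--(v). The idea is to telescope the squared distance to the point
\[
(1-L\alpha)\,\xs+L\alpha\,\xt-\alpha\nabla f(\xt),
\]
where $\xt$ is the current outer iterate. With this center, the random
quadratic term in the telescoping sum is exactly the one that the lemma
supplies, so it never has to be estimated. We obtain Eq.~(\ref{eq:original})
with $\rho$ replaced by the smaller factor
$L\alpha+(1-L\alpha)^{2}/(\gamma\alpha m)$.

Both ingredients have precedents. The lemma is a convex combination of the
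tangent inequality and a classical inequality for smooth convex functions
\cite[Theorem 2.1.5]{Nesterov04}. Applying the latter between the iterate and
$\xt$ is an idea of Allen-Zhu~\cite{AZ17}, also used in~\cite{ZSC18}. Those
accelerated methods mix $\xt$ into the iterates, while we mix it only into the
center. The shift by $\alpha\nabla f(\xt)$ is the auxiliary sequence of
optimistic gradient descent \cite{Chiang12,RS13}, with a constant prediction.
Optimism was combined with variance reduction, again for acceleration,
in~\cite{JRGS20}. Our contribution is the observation that, for unmodified
SVRG, the two devices together remove the variance calculation. We are not
aware of an earlier appearance of this proof or of its contraction factor.

\section{SVRG with Integrable Sums}

\paragraph{Notation.}
Norms are Euclidean. The functions $f_{\eta}:\R^{n}\to\R$ are differentiable,
and $\eta\mapsto f_{\eta}(\x)$ is $\mu$-integrable for each $\x$. We write
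$\xs$ for the minimizer of $f$ and $\Delta(\x)=f(\x)-f(\xs)$ for the objective
gap.

\medskip
Algorithm~\ref{alg:svrg} is the method to which Eq.~(\ref{eq:original})
refers (``option II'' in~\cite{FSA21}).

\begin{algorithm}[ht]
\caption{SVRG for the objective in Eq.~(\ref{eq:objective}).}
\label{alg:svrg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} starting point $\xt_{0}$, step size $\alpha$, inner
loop length $m$
\FOR{$s=1,2,\dots$}
\STATE $\x_{0}=\xt=\xt_{s-1}$, \quad $\g=\nabla f(\xt)$
\FOR{$k=1,\dots,m$}
\STATE draw $\eta_{k}\sim\mu$, independently of the past
\STATE $\x_{k}=\x_{k-1}-\alpha\bigl(\nabla f_{\eta_{k}}(\x_{k-1})
-\nabla f_{\eta_{k}}(\xt)+\g\bigr)$
\ENDFOR
\STATE $\xt_{s}=\frac{1}{m}\sum_{k=1}^{m}\x_{k}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first three assumptions are those listed in~\cite{FSA21}, where $L$ is
called $L_{\sup}$.

\begin{assumption}\label{as:smooth}
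There is an $L>0$ such that every $\nabla f_{\eta}$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:strong}
The function $f$ is $\gamma$-strongly convex, with $\gamma>0$. In particular,
$\frac{\gamma}{2}\norm{\x-\xs}^{2}\leq\Delta(\x)$ for all $\x$.
\end{assumption}

\begin{assumption}\label{as:grad}
For all $\x$, we have $\nabla f(\x)=\int_{\Omega}\nabla f_{\eta}(\x)\,d\mu(\eta)$.
\end{assumption}

The fourth is explicit in \cite{JZ13} and tacit in \cite{FSA21}, whose proof
of step (i) takes a stationary point of the auxiliary function to be a global
minimizer. If it is simply omitted, Eq.~(\ref{eq:original}) is false; see
Appendix~\ref{sec:convexity}.

\begin{assumption}\label{as:convex}
Every $f_{\eta}$ is convex.
\end{assumption}

\section{Convergence Analysis}

We use smoothness only through the bound
$\varphi(\y+\mathbf{h})\leq\varphi(\y)+\nabla\varphi(\y)^{\T}\mathbf{h}
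+\frac{L}{2}\norm{\mathbf{h}}^{2}$, which follows by integrating an
$L$-Lipschitz gradient along a segment.

\begin{lem}\label{lem:chain}
Let $\varphi$ be convex with an $L$-Lipschitz gradient, and let
$\theta=L\alpha\in(0,1]$. Given $\x,\y,\w\in\R^{n}$, put
$\z=(1-\theta)\w+\theta\y$ and $\dd=\nabla\varphi(\x)-\nabla\varphi(\y)$. Then
\begin{equation}
\varphi(\x)-(1-\theta)\varphi(\w)-\theta\varphi(\y)
\leq\nabla\varphi(\x)^{\T}(\x-\z)-\frac{\alpha}{2}\norm{\dd}^{2}.
\label{eq:chain}
\end{equation}
\end{lem}

\begin{proof}
Since $\z+\alpha\dd=(1-\theta)\w+\theta(\y+\dd/L)$, convexity (twice) and
smoothness give
\begin{align*}
\varphi(\x)+\nabla\varphi(\x)^{\T}(\z+\alpha\dd-\x)
&\leq\varphi(\z+\alpha\dd)\\
&\leq(1-\theta)\varphi(\w)+\theta\varphi(\y+\dd/L)\\
&\leq(1-\theta)\varphi(\w)+\theta\varphi(\y)
+\alpha\nabla\varphi(\y)^{\T}\dd+\frac{\alpha}{2}\norm{\dd}^{2}.
\end{align*}
Rearrange, using
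$\nabla\varphi(\x)^{\T}\dd-\nabla\varphi(\y)^{\T}\dd=\norm{\dd}^{2}$.
\end{proof}

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:smooth}--\ref{as:convex}, for $0<\alpha\leq1/L$ and
$m\geq1$, Algorithm~\ref{alg:svrg} satisfies
\[
\E[\Delta(\xt_{s})]\leq q^{s}\Delta(\xt_{0}),\qquad
q=L\alpha+\frac{(1-L\alpha)^{2}}{\gamma\alpha m}.
\]
In particular, Eq.~(\ref{eq:original}) holds for $0<\alpha<1/(2L)$.
\end{thm}

\begin{proof}
Condition on $\xt=\xt_{s-1}$, and let the inner loop run one extra step, for
the analysis only. Put
\[
\theta=L\alpha,\qquad\z=(1-\theta)\xs+\theta\xt,\qquad
\Phi_{k}=\frac{1}{2\alpha}\norm{\x_{k}+\alpha\g-\z}^{2}.
\]
For $1\leq k\leq m$, let $\varphi=f_{\eta_{k+1}}$ and
$\dd=\nabla\varphi(\x_{k})-\nabla\varphi(\xt)$. The update reads
$\x_{k+1}+\alpha\g=\x_{k}-\alpha\dd$, so expanding both squares around
$\x_{k}-\z$ gives
\begin{equation}
\Phi_{k}-\Phi_{k+1}=(\g+\dd)^{\T}(\x_{k}-\z)-\frac{\alpha}{2}\norm{\dd}^{2}
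+\frac{\alpha}{2}\norm{\g}^{2}.\label{eq:squares}
\end{equation}
Compare this with Eq.~(\ref{eq:chain}) at $(\x,\y,\w)=(\x_{k},\xt,\xs)$. Given
$\x_{k}$, the vectors $\g+\dd$ and $\nabla\varphi(\x_{k})$ have the same mean
$\nabla f(\x_{k})$, and the left side of Eq.~(\ref{eq:chain}) has mean
$\Delta(\x_{k})-\theta\Delta(\xt)$. Hence
\begin{equation}
\E[\Delta(\x_{k})]-\theta\Delta(\xt)\leq\E[\Phi_{k}-\Phi_{k+1}].
\label{eq:step}
\end{equation}
(The expectations are finite, because $\norm{\dd}\leq L\norm{\x_{k}-\xt}$
makes each iterate bounded.)

The first inner step is $\x_{1}=\xt-\alpha\g$, so
$\Phi_{1}=(1-\theta)^{2}\norm{\xt-\xs}^{2}/(2\alpha)$. Using convexity of $f$,
then Eq.~(\ref{eq:step}) with $\Phi_{m+1}\geq0$, and then
Assumption~\ref{as:strong}, we get
\[
\E[\Delta(\xt_{s})]\leq\frac{1}{m}\sum_{k=1}^{m}\E[\Delta(\x_{k})]
\leq\theta\Delta(\xt)+\frac{\Phi_{1}}{m}\leq q\,\Delta(\xt).
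\]
Now take the expectation over $\xt$ and iterate. Finally, when
$\alpha<1/(2L)$, comparing term by term shows that $q<\rho$.
\end{proof}

\begin{rem}
The theorem of \cite{JZ13}, in which $\xt_{s}$ is drawn uniformly from
$\x_{0},\dots,\x_{m-1}$, follows too. Sum Eq.~(\ref{eq:step}) over
$1\leq k<m$ and add $\Delta(\x_{0})=\Delta(\xt)$. This gives the factor
$q+(1-\theta)/m$. Since $\gamma\leq L$, it is at most
$\theta+(1-\theta)/(\gamma\alpha m)$, which is less than $\rho$ for
$\alpha<1/(2L)$.
\end{rem}

\section{Applications}

\subsection{Inner Loops of Arbitrary Length}

The condition $\rho<1$ requires $\alpha<1/(4L)$ and $m$ of order at least
$L/\gamma$. Guarantees for arbitrary $m$ are known for modified versions of
SVRG, such as one that uses weighted averages and does not restart the inner
loop~\cite{SGJBG19}. Theorem~\ref{thm:main} gives such a guarantee for
Algorithm~\ref{alg:svrg} itself.

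\begin{cor}
Under Assumptions \ref{as:smooth}--\ref{as:convex}, for every $0<\alpha<1/L$
and every $m\geq1$,
\[
\E[\Delta(\xt_{s})]\leq(1-t/2)^{s}\Delta(\xt_{0}),\qquad
t=\min\{1-L\alpha,\ \gamma\alpha m/2\}>0.
\]
\end{cor}

\begin{proof}
Assumption~\ref{as:smooth} also holds with $(1-t)/\alpha\geq L$ in place of
$L$. For that constant, $q=1-t+t^{2}/(\gamma\alpha m)\leq1-t/2$.
\end{proof}

\subsection{Semi-Infinite Linear Regression}

The overdetermined regression problem of \cite{FSA21} has the components
\[
f_{\eta}(\x)=\frac{1}{2}\bigl(\mathbf{a}(\eta)^{\T}\x-b(\eta)\bigr)^{2}
+\frac{\lambda}{2}\norm{\x}^{2},
\]
where $\mathbf{a}(\eta)^{\T}$ is row $\eta$ of a tall quasimatrix
$\mathbf{A}$, $\norm{\mathbf{a}(\eta)}^{2}\leq M$, $b$ is square integrable,
and $\lambda\geq0$. These components are convex, and our assumptions hold with
$L=M+\lambda$ and any $0<\gamma\leq\sigma_{\min}(\mathbf{A})^{2}+\lambda$.

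For the parameters chosen in \cite{FSA21}, namely $\alpha=1/(5L)$ and
$m=50L/\gamma$, Eq.~(\ref{eq:original}) gives $\rho=5/6$, while
Theorem~\ref{thm:main} gives $q=0.264<(5/6)^{7}$. The same accuracy is thus
guaranteed after about one seventh as many outer iterations, and hence one
seventh as many products with the quasimatrix.

\section{Conclusions and Future Work}

We proved geometric convergence of SVRG with integrable sums by matching one
convexity inequality, Eq.~(\ref{eq:chain}), with one identity,
Eq.~(\ref{eq:squares}). The variance calculation in the usual proof comes from
measuring distances to $\xs$, and it disappears when the center is moved. We
have not shown that the factor $q$ is sharp. Another question is whether a
displaced center also shortens the analysis of methods whose reference
gradients change at every step.

\appendix

\section{Convexity of the Components}\label{sec:convexity}

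This appendix is not used in the proof of Theorem~\ref{thm:main}. It explains
why we state Assumption~\ref{as:convex} although \cite{FSA21} does not list
it.

\begin{prop}
Assumptions \ref{as:smooth}--\ref{as:grad}, together with $\alpha<1/(2L)$ and
$\rho<1$, do not imply Eq.~(\ref{eq:original}).
\end{prop}

\begin{proof}
Let $\eta$ be a uniform random sign and $f_{\eta}(x)=(1+19\eta)x^{2}/2$ on
$\R$. Then $f(x)=x^{2}/2$, $\gamma=1$ and $L=20$. Take $\alpha=1/100$, so that
$\rho<1$ for all $m>500$. Starting from $\tilde{x}_{0}=1$, the inner iterates
obey
\[
x_{k}=0.99\,x_{k-1}-0.19\,\eta_{k}(x_{k-1}-1).
\]
Thus $\Var(x_{2})>0$, and
\[
\Var(x_{k})=0.99^{2}\Var(x_{k-1})+0.19^{2}\,\E[(x_{k-1}-1)^{2}]
\geq1.0162\,\Var(x_{k-1}).
\]
The last sign enters $\tilde{x}_{1}$ only through the term
$-0.19\,\eta_{m}(x_{m-1}-1)/m$. Therefore
$\E[\tilde{x}_{1}^{2}]\geq0.19^{2}\Var(x_{m-1})/m^{2}$, which tends to infinity
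with $m$. But Eq.~(\ref{eq:original}) would give $\E[\tilde{x}_{1}^{2}]<1$.
\end{proof}

\begin{rem}
The exact consequence of convexity used in \cite{FSA21} is that the functions
$h_{\eta}(\x)=f_{\eta}(\x)-f_{\eta}(\xs)-\nabla f_{\eta}(\xs)^{\T}(\x-\xs)$ are
nonnegative. Eq.~(\ref{eq:squares}) yields Eq.~(\ref{eq:original}) under this
weaker hypothesis as well. With $h=h_{\eta_{k+1}}$, smoothness gives
\[
0\leq h\Bigl(\x_{k}-\frac{\dd}{2L}\Bigr)+h\Bigl(\xt+\frac{\dd}{2L}\Bigr)
\leq h(\x_{k})+h(\xt)-\frac{\norm{\dd}^{2}}{4L}.
\]
Take $\z=\xs$ in the definition of $\Phi_{k}$ and in Eq.~(\ref{eq:squares}).
Since $h_{\eta}(\x)$ has mean $\Delta(\x)$ and $f$ is convex,
\[
\E[\Phi_{k}-\Phi_{k+1}]\geq(1-2L\alpha)\,\E[\Delta(\x_{k})]
-2L\alpha\,\Delta(\xt).
\]
Summing over $1\leq k\leq m$ and using
$\Phi_{1}\leq\Delta(\xt)/(\gamma\alpha)$ gives exactly the factor $\rho$.
\end{rem}

\end{document}
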